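# Minimax Regret for Metrical Task Systems and Paging with Unknown Markov Requests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a metrical task system with $m$ configurations and diameter $D$ whose requests follow an unknown Markov chain on $n$ states. The learner sees one trajectory and competes with the best online policy that knows the chain. The chain may be reducible, periodic or arbitrarily slow to mix. We show that, at every horizon $T$, the minimax regret equals
$$D\min\Big\{T,\ \sqrt{nT\min(n,\log m)}\Big\}$$
up to a factor $O(\log(nT))$. Thus $\widetilde O(n\log m)$ requests suffice for learning, although the chain has about $n^2$ parameters. The main algorithm is deterministic and has no tuning parameter. Its analysis replaces mixing by Foster's theorem on effective resistances. We also give a variance-aware analysis of the plug-in algorithm, in which the optimal cost takes the place of the horizon. For Markov paging with any fixed cache size $k\ge2$, the minimax regret is $\widetilde\Theta(\sqrt{nT})$.

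## 1. Introduction

We consider the problem of serving a single stream of requests drawn from an unknown Markov chain. Formally, a *metrical task system* (Borodin et al., 1992) consists of:

- a metric space $(\mathcal C,d)$ of $m\ge2$ configurations, with diameter $D$;
- a set $\mathcal X$ of $n$ requests;
- service costs $\ell:\mathcal X\times\mathcal C\to[0,\infty]$, such that each request has finite cost in some configuration.

The learner starts in a given configuration $c_0$. At time $t$ it observes $x_t$, moves to a configuration $c_t$, and pays
$$a_t=d(c_{t-1},c_t)+\ell(x_t,c_t).$$
The sequence $(x_t)$ is a Markov chain with unknown initial law and unknown transition matrix $P$. The learner's moves do not affect it.

The main example is *Markov paging* (Karlin et al., 2000). The requests are pages and the configurations are sets of $k$ pages. The distance is $d(c,c')=|c'\setminus c|$, and $\ell(x,c)$ is $0$ if $x\in c$ and $\infty$ otherwise. Here $D\le k$ and $\log m\le k\log n$.

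**Definition 1 (Optimal online cost).** $\mathrm{OPT}_T$ is the smallest value of $\mathbb E\sum_{t\le T}a_t$ over all online policies, which may depend on $P$ and $T$.

**Definition 2 (Regret).** The regret of an algorithm $\mathbb A$ is $\mathfrak R_{\mathbb A,T}=\mathbb E\sum_{t\le T}a_t-\mathrm{OPT}_T$. The minimax regret $\mathfrak R^\star(n,m,D,T)$ is the supremum, over task systems with these parameters, of $\inf_{\mathbb A}\sup_{\text{chains}}\mathfrak R_{\mathbb A,T}$.

Two general methods apply to this problem. The first views it as a Markov decision process (MDP) with $nm$ states. Regret bounds for MDPs (Jaksch et al., 2010; Zamir et al., 2026) need a communication assumption. They also grow with the diameter or bias span of the MDP, and neither is bounded over all request chains.

The second method takes a fine net of transition matrices and combines their optimal policies with the algorithm of Blum and Burch (2000). It needs no assumption on the chain, and it gives $\widetilde O(Dn\sqrt T)$, the best general bound we can extract from earlier work. However, it runs $\exp(\widetilde O(n^2))$ policies, and the bound is vacuous until $T$ is of order $n^2$. We ask whether a learner really has to pay for all $n^2$ transition probabilities.

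**Main contributions.** We introduce an algorithm, PURSUIT, whose regret is $O\big(D\sqrt{nT\log(2m)\log(2n)}\big)$ for every chain and every $T$, with no additive term. Next, we show that planning in the empirical chain has regret $\widetilde O\big(\sqrt{Dn\min(n,\log m)\,\mathrm{OPT}_T}+Dn^2\big)$. Finally, we prove lower bounds. Together these results determine the minimax regret of task systems up to a logarithmic factor, and that of paging up to logarithmic factors when the cache size is fixed. We do not determine the optimal dependence on the cache size.

**Related work.** When the chain is known, efficient constant-factor approximations of the optimal paging policy are due to Karlin et al. (2000) and Lund et al. (1999). Pabbaraju and Vakilian (2025) improve the factor to $2$ and also consider estimated chains. The closest work is that of Coester and Tudose (2026), who study task systems with Markov requests and give an algorithm that learns from samples. We know that paper only in part and claim no priority for learnability itself. Our contribution is the rate, for which we are not aware of earlier matching bounds.

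Vitter and Krishnan (1996) treat unknown Markov sources for prefetching, where the cache can be rebuilt for free and no planning is needed. Merhav et al. (2002) study universal strategies for losses with memory. Sinclair et al. (2023) study episodic MDPs with exogenous inputs.

PURSUIT uses two known devices. One is the recursive estimator of speedy Q-learning (Azar et al., 2011; see also Cutkosky and Orabona, 2019). The other is shrinkage towards an anchor (Halpern, 1967). Lee et al. (2025) combine anchoring and recursive sampling for MDPs with a generative model, where all states are updated together. Here the states are updated at rates set by an arbitrary chain, and controlling this is the main new step.

## 2. Background Material and The Algorithms

We write $A\lesssim B$ if $A\le CB$ for a universal constant $C$. For $f\in\mathbb R^{\mathcal C}$, let $\|f\|=\max f-\min f$ be its span, which is a seminorm. For a scalar- or vector-valued function $F$ on $\mathcal X$, let $P_xF=\sum_yP(x,y)F(y)$. Expectation given $x_1,\dots,x_t$ is denoted by $\mathbb E_t$. Define
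$$(\mathcal T_xw)(c)=\min_{c'}\{d(c,c')+\ell(x,c')+w(c')\},\qquad (\Pi w)(c)=\min\{w(c),\ \min w+D\}.$$

**Lemma 3 (Span bounds).** The maps $\mathcal T_x$ and $\Pi$ are nonexpansive for $\|\cdot\|$, and their values have span at most $D$. Moreover, $\Pi w=w$ if $\|w\|\le D$.

We say that an algorithm *serves $x_t$ with forecast $W_t$* if $c_t$ attains the minimum in $(\mathcal T_{x_t}W_t)(c_{t-1})$. Ties are broken by a fixed rule. The optimal values satisfy
$$V_{T+1}=0,\qquad V_t(x,\cdot)=\mathcal T_x(P_xV_{t+1}).\tag{1}$$
The optimal policy uses the forecast $P_{x_t}V_{t+1}$. We denote its configurations by $c_t^\star$ and its costs by $a_t^\star$, and we run it on the same requests as the learner.

The values of two requests can differ by an amount of order $DT$. For a fixed request, however, the values of two configurations differ by at most $D$. Only differences of the second kind enter the regret.

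**Lemma 4 (Regret and forecast error).** Suppose that $\mathbb A$ serves $x_t$ with a forecast $W_t$ determined by $x_1,\dots,x_t$. Let $v_t=\mathcal T_{x_t}W_t$. Then
$$\mathfrak R_{\mathbb A,T}\le D+\sum_{t=1}^T\mathbb E\,\big\|\mathbb E_tv_{t+1}-W_t\big\|.$$

Both lemmas are proved in Appendix E.

**The PURSUIT algorithm.** The algorithm keeps a table with one forecast $w(x)$ per request. In view of Lemma 4, $w(x)$ should follow the moving quantity $\sum_yP(x,y)\mathcal T_yw(y)$. A vector $u(x)$ estimates this quantity, and $w(x)$ chases a slightly shrunken copy of $u(x)$ at limited speed.

> **Algorithm 1: PURSUIT**
>
> Set $w(x)=u(x)=Z(x)=0$ for all $x$, and serve $x_1$ with forecast $0$.
>
> For $t\ge2$, observe $y=x_t$. Let $x=x_{t-1}$, and suppose that time $t-1$ was the $i$-th visit to $x$.
>
> 1. Set $F=\mathcal T_yw(y)$. If $i=1$, set $\Delta=0$. Otherwise set $\Delta=F-\mathcal T_yw^-(y)$, where $w^-$ is the table as it stood when visit $i-1$ to $x$ was served.
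> 2. Set $Z(x)\leftarrow Z(x)+F+(i-1)\Delta$.
> 3. If $i\in\{1,2,4,8,\dots\}$, set $u(x)\leftarrow Z(x)/i$ and then $\varepsilon(x)\leftarrow\|\Pi u(x)-w(x)\|/(4D)$. Otherwise set $u(x)\leftarrow u(x)+\Delta$.
> 4. With $g=(1-\varepsilon(x))\,\Pi u(x)$, set
> $$w(x)\leftarrow w(x)+\min\Big\{1,\frac{8D}{i\,\|g-w(x)\|}\Big\}\,(g-w(x)).$$
> 5. Serve $y$ with forecast $w(y)$.

The minimum in Step 4 is $1$ when the denominator vanishes. Each request takes $O(m^2)$ arithmetic operations and one lookup of a past forecast. Neither $n$ nor $T$ is needed.

**The PLUG-IN algorithm.** Let $\nu_t(x)$ be the largest power of two not exceeding the number of transitions out of $x$ observed by time $t$. Let $\widehat P_t(x,\cdot)$ be the empirical law of the first $\nu_t(x)$ successors of $x$. If no such transition has been observed, set $\nu_t(x)=0$ and $\widehat P_t(x,x)=1$. At time $t$, PLUG-IN solves (1) with $\widehat P_t$ in place of $P$ and serves $x_t$ with the resulting forecast. It knows $T$, and it runs in time polynomial in $n$, $m$ and $T$.

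## 3. Regret Lower Bound

We begin with the rates that no algorithm can beat.

**Theorem 5.** There is a universal constant $C_0$ for which the following hold.

(i) Let $n\ge4$, $m\ge3$, $T\ge3$ and $D>0$. There is a task system on a uniform metric such that every algorithm satisfies, for some chain,
$$\mathfrak R_{\mathbb A,T}\gtrsim D\min\Big\{T,\sqrt{nT\min(n,\log m)}\Big\}.$$

(ii) In paging with $k\ge2$, $n\ge3k$ and $T\ge C_0n$, every algorithm satisfies $\mathfrak R_{\mathbb A,T}\gtrsim\sqrt{nT}$ for some chain.

Both parts use Assouad's method and cover randomized algorithms. The proofs are in Appendix A.

## 4. Excursion and Concentration Inequalities

The analysis of PURSUIT must control how far other forecasts move between two visits to $x$. This depends on how regularly their counters advance relative to the counter of $x$. The next two lemmas quantify this without any mixing parameter.

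Let $P$ be irreducible. For $y\ne x$, let $q_{xy}$ be the probability that the chain started at $x$ reaches $y$ before returning to $x$. Set $q_{xx}=1$ and
$$\kappa_x=\sum_y\frac{P(x,y)}{q_{xy}}\ \ge1.$$
Fix $x$, and let $\tau_i$ be the time of the $i$-th visit to $x$. Let $\xi_i(y)$ be the number of visits to $y$ during $[\tau_i,\tau_{i+1})$. The vectors $\xi_i$ are i.i.d. With the convention $0/0=0$, put
$$S_i(y)=\sum_{l\le i}\xi_l(y),\qquad \beta_i(y)=\frac{\xi_i(y)}{S_i(y)}.$$

**Lemma 6 (Relative counter increments).** For all $i\ge1$ and $y\in\mathcal X$,
$$\mathbb E[\beta_i(y)\mid S_i,S_{i+1},\dots]=\frac{\mathbb I\{S_i(y)>0\}}{i},\qquad \sum_yP(x,y)\,\mathbb E\,\beta_i(y)^2\le\frac{2\kappa_x}{i^2}.$$

A single $\kappa_x$ can be of order $n$, but their average is bounded.

**Lemma 7 (Foster's inequality).** For every irreducible chain, $\sum_x\kappa_x\le3n$.

This is a non-reversible form of the theorem of Foster (1949), and it also follows from a hitting-time inequality of Tetali (1999). Lemmas 6 and 7 are proved in Appendix B.

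We also need two known concentration results.

**Lemma 8 (Martingales in the span seminorm).** If $d_1,\dots,d_N$ are martingale differences in $\mathbb R^{\mathcal C}$, then
$$\mathbb E\Big\|\sum_ld_l\Big\|^2\le8e\log(2m)\sum_l\mathbb E\|d_l\|^2.$$

This follows from the inequality $\mathbb E\|\sum_ld_l\|_p^2\le(p-1)\sum_l\mathbb E\|d_l\|_p^2$ for $\ell_p$ norms with $p\ge2$ (see Pinelis, 1994). Apply it to the vectors $d_l-d_l(c_0)$ with $p=2\log(2m)$.

**Lemma 9 (Bernstein transportation).** For distributions $Q\ll P$ on a finite set and any real function $f$,
$$|\mathbb E_Qf-\mathbb E_Pf|\le\sqrt{2\,\mathbb V_P(f)\,\mathrm{KL}(Q,P)}+\tfrac23(\max f-\min f)\,\mathrm{KL}(Q,P).$$

Here $\mathbb V$ denotes variance. This is the first inequality of the Bernstein transportation corollary of Talebi and Maillard (2018), applied to $f$ and $-f$. It holds for all $f$ at once, so it applies to value functions computed from the data.

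## 5. Regret Bounds for PURSUIT and PLUG-IN

Our main result holds uniformly over all request chains.

**Theorem 10 (Regret of PURSUIT).** For every task system, every Markov chain and every $T\ge1$,
$$\mathfrak R_{\mathrm{PURSUIT},T}\lesssim D\sqrt{nT\log(2m)\log(2n)}.$$

At long horizons, the next bound is better when the optimal cost is small. Let $s_x$ be the size of the support of $P(x,\cdot)$, and define
$$h_x=\min\{s_x-1,\log_2m\},\qquad H=\sum_xh_x,\qquad \Gamma=\sum_xs_x\le n^2.$$

**Theorem 11 (Regret of PLUG-IN).** For every task system, every Markov chain and every $T\ge1$,
$$\mathfrak R_{\text{PLUG-IN},T}\lesssim\sqrt{D\,H\,\mathrm{OPT}_T}\,\log(2nT)+D\,\Gamma\log^2(2nT).$$

**Corollary 12 (Minimax regret).** Let $n\ge4$, $m\ge3$, $T\ge3$ and $\rho=D\min\{T,\sqrt{nT\min(n,\log m)}\}$. Then
$$\rho\lesssim\mathfrak R^\star(n,m,D,T)\lesssim\rho\log(2nT).$$
If $\log m\le n$, the factor $\log(2nT)$ can be replaced by $\sqrt{\log(2n)}$.

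*Proof.* The lower bound is Theorem 5(i). By Lemma 4, the zero forecast has regret at most $D(T+1)$. Together with Theorem 10, this settles the case $\log m\le n$.

Otherwise, subtract $\min_c\ell(x,c)$ from each $\ell(x,\cdot)$. This leaves regrets unchanged and ensures that $\mathrm{OPT}_T\le DT$. If $T\ge n^2\log^2(2nT)$, Theorem 11 gives $O(Dn\sqrt T\log(2nT))$. For smaller $T$, the bound $D(T+1)$ is at most of that order. $\square$

**Remark 13.** For paging, Theorems 10 and 11 give
$$O\big(k^{3/2}\sqrt{nT}\log n\big)\qquad\text{and}\qquad\widetilde O\big(k\sqrt{n\,\mathrm{OPT}_T}+kn^2\big).$$
By Theorem 5(ii), the first bound is optimal up to $\log n$ for fixed $k\ge2$, $n\ge3k$ and all $T\ge C_0n$. The same upper bounds hold for the $k$-server problem on $n$ points of unit diameter.

**Sketch of proof of Theorem 10.** The full proof is in Appendix C. Take $D=1$ and fix a request $x$. About the other forecasts we use only that they are determined by the past and obey the speed limit. Each request can therefore be analyzed separately.

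*Estimation.* The estimate $u(x)$ applies each new transition only to functions fixed before that transition, so its error is a martingale. The speed limit and Lemma 6 bound the increments. After $i$ visits, the error is of order $\sqrt{\kappa_x\log(2m)/i}$.

*Tracking.* By Lemma 6, the estimate moves by at most about $8/i$ per visit on average, which is also the speed allowed to $w(x)$. Shrinking the target by $1-\varepsilon$ frees a fraction $\varepsilon$ of that speed. While the counter doubles, this surplus divides the tracking error by four, up to fluctuations of the same order as the estimation error.

*Summation.* Lemma 7 bounds $\sum_x\kappa_x$, and Lemma 4 turns forecast errors into regret.

**Sketch of proof of Theorem 11.** The full proof is in Appendix D. The regret is bounded by the model error on the empirical value difference between $c_t$ and $c_t^\star$. We split this function into the true value difference and a remainder. The cumulative variance of the first part is controlled by the costs paid. The remainder depends on the data and is handled by Lemma 9. Its cumulative variance is controlled by the total model error, which yields a self-bounding inequality.

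## 6. Conclusion

We have determined, up to a logarithmic factor and at every horizon, the price of not knowing the request chain in a metrical task system. It does not depend on how fast the chain mixes. When $\log m\le n$, it is essentially the price of solving $n$ separate problems with $m$ experts each, even though the learner has to plan ahead.

Two questions remain open. For paging, our upper and lower bounds differ by a polynomial in $k$, and our algorithms run in time polynomial in $\binom nk$. We also do not know whether the additive term in Theorem 11 can be reduced to $\widetilde O(Dn\log m)$.

## Appendix A. Regret Lower Bound

### A.1 Proof of Theorem 5(i)

Let $a=\lfloor n/4\rfloor$ and $b=\min\{a,\lfloor\log_2(m-1)\rfloor\}$. All distances equal $D$. The usable configurations are $c_0=\bot$ and the points of $\{\pm1\}^b$. Any other configuration has infinite service cost for every request. We use $1+a+2b\le n$ requests, each with costs in $\{0,\infty\}$:

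- a *reset*, which allows only $\bot$;
- *contexts* $i\in[a]$, which allow exactly the points of $\{\pm1\}^b$;
- *outcomes* $(j,\sigma)\in[b]\times\{\pm1\}$, which allow the points $c$ with $c_j=\sigma$.

Fix $\theta\in\{\pm1\}^{a\times b}$. The chain starts at the reset and moves to a uniform context $i$. It then moves to $(j,\sigma)$ with probability $(1+\varepsilon\theta_{ij}\sigma)/(2b)$, and returns to the reset. There are $M=\lfloor T/3\rfloor$ complete rounds. Set $\varepsilon=\frac14\min\{1,\sqrt{ab/M}\}$.

All policies of finite cost pay the same at resets and at contexts. A policy that chooses $c$ at context $i$ pays at least $D\,\mathbb I\{c_j\ne\sigma\}$ at the outcome. Its expected excess in that round over the policy choosing $\theta_i$ is therefore at least
$$\frac{D\varepsilon}{b}\sum_j\mathbb I\{c_j\ne\theta_{ij}\}.$$

Flipping one entry of $\theta$ changes the law of the requests by KL divergence at most
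$$\frac M{ab}\,\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le\frac{4M\varepsilon^2}{ab}\le\frac14.$$
By Pinsker's inequality, the total variation distance is at most $1/2$.

In any round, the configuration that the algorithm would choose at context $i$ depends only on earlier rounds and on its internal randomness. For uniform $\theta$, its $j$-th coordinate therefore differs from $\theta_{ij}$ with probability at least $1/4$. The regret averaged over $\theta$ is at least
$$\frac{DM\varepsilon}4=\frac D{16}\min\{M,\sqrt{abM}\}.\qquad\square$$

### A.2 Proof of Theorem 5(ii)

Let $r=k-1$ and $G=\lfloor n/(3r)\rfloor$, so that $n/6\le rG\le n/3$. Form $G$ groups, each consisting of $r$ triples of pages. The parameter $\theta$ selects one *good* page $\theta_B$ in each triple $B$, and the other pages are *bad*. Set
$$\varepsilon=\tfrac1{15}\sqrt{rG/T},\qquad \eta=G/T.$$

The current group $\gamma_t$ starts uniform. At each later step it is redrawn uniformly with probability $\eta$. The request is then drawn independently from the current group. Each good page has probability $(1+2\varepsilon)/(3r)$, and each bad page has probability $(1-\varepsilon)/(3r)$. A page identifies its group, so the requests form a Markov chain.

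Consider the policy that holds the $r$ good pages of the current group and uses its last slot for bad pages of that group. It pays at most $k$ at time $1$ and at each redraw. At other times it pays one unit per miss.

Let $U_t$ be the number of good pages of group $\gamma_t$ absent from the learner's cache $c_t$. If there is no redraw at time $t+1$, the learner's miss probability exceeds that of this policy by at least $\varepsilon U_t/r$. Hence
$$\mathfrak R_{\mathbb A,T}\ge(1-\eta)\frac\varepsilon r\sum_{t<T}\mathbb EU_t-k(1+G).\tag{2}$$

Draw $\theta$ uniformly and condition on the sequence of groups, which is independent of $\theta$. Let $n_t=|\{s\le t:\gamma_s=\gamma_t\}|$. For a triple $B$ in group $\gamma_t$, obtain $\theta'$ from $\theta$ by resampling $\theta_B$. The two laws of $x_1,\dots,x_t$ have KL divergence at most
$$n_t\,\frac\varepsilon r\log\frac{1+2\varepsilon}{1-\varepsilon}\le\frac{6n_t\varepsilon^2}r.$$
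Their total variation distance is thus at most $\delta_t=\sqrt{3n_t\varepsilon^2/r}$. Since $\theta_B$ is uniform on $B$ and independent of $\theta'$,
$$\mathbb P(\theta_B\notin c_t\mid\gamma)\ge\tfrac13\,\mathbb E\big[|B\setminus c_t|\mid\gamma\big]-\delta_t.$$

At least $3r-k\ge r$ pages of the group lie outside $c_t$. Also $\mathbb En_t\le1/\eta+T/G=2T/G$, so $\mathbb E\delta_t\le\sqrt6/15<1/6$. Summing over the triples gives $\mathbb EU_t\ge r/6$.

By (2), the regret averaged over $\theta$ is at least $(T-1)(1-\eta)\varepsilon/6-4n/3$. This is $\gtrsim\sqrt{nT}$ when $C_0$ is large enough. $\square$

## Appendix B. Excursion Inequalities

### B.1 Proof of Lemma 6

Exchangeability gives $\mathbb E[\xi_i\mid S_i,S_{i+1},\dots]=S_i/i$, which proves the first claim.

For the second, fix $y$ and omit it from the notation. Each $\xi_l$ is positive with probability $q_{xy}$. Given that it is positive, it is geometric on $\{1,2,\dots\}$ by the strong Markov property. For $y=x$ it equals $1$.

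Let $B\sim\mathrm{Bin}(i,q_{xy})$ be the number of positive terms among $\xi_1,\dots,\xi_i$. Given $B=b\ge1$ and $S_i=s$, these terms form a uniformly random composition of $s$ into $b$ positive parts. Each part $Y$ satisfies
$$\mathbb EY=\frac sb,\qquad \mathbb E\binom{Y+1}2=\binom{s+1}{b+1}\Big/\binom{s-1}{b-1}=\frac{s(s+1)}{b(b+1)}.$$
It follows that $\mathbb EY^2\le2s^2/(b(b+1))$. By exchangeability,
$$\mathbb E\beta_i^2=\frac1i\,\mathbb E\sum_{l\le i}\frac{\xi_l^2}{S_i^2}\le\frac1i\,\mathbb E\frac2{B+1}\le\frac2{i^2q_{xy}}.$$
Multiply by $P(x,y)$ and sum over $y$. $\square$

### B.2 Proof of Lemma 7

Let $\pi$ be the stationary law. Give each pair $u\ne v$ the conductance
$$\sigma_{uv}=\tfrac12\big(\pi_uP(u,v)+\pi_vP(v,u)\big),$$
and let $R_{uv}$ be the effective resistance in this connected network. Foster's theorem states that $\sum_{\{u,v\}}\sigma_{uv}R_{uv}=n-1$.

Fix $x\ne y$. Let $h(u)$ be the probability of hitting $x$ before $y$ when starting from $u$. Then $h(x)=1$ and $h(y)=0$. The function $h-Ph$ vanishes outside $\{x,y\}$ and equals $q_{xy}$ at $x$. By stationarity and then Dirichlet's principle,
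$$\pi_xq_{xy}=\sum_u\pi_uh(u)(h-Ph)(u)=\sum_{\{u,v\}}\sigma_{uv}(h(u)-h(v))^2\ge\frac1{R_{xy}}.$$
Consequently
$$\sum_{x\ne y}\frac{P(x,y)}{q_{xy}}\le\sum_{x\ne y}\pi_xP(x,y)R_{xy}=2(n-1).$$
The diagonal terms add at most $n$. $\square$

## Appendix C. Regret Upper Bound for PURSUIT

Rescale so that $D=1$. The algorithm is a fixed map from request sequences to configurations, so its regret at horizon $T$ is continuous in $P$. It therefore suffices to treat irreducible $P$, and we let the process run forever. By induction, all forecasts and targets have span at most $1$, and $\varepsilon(x)\le1/2$.

Fix $x$ and use the notation of Section 4. Let $y_i=x_{\tau_i+1}$. Given the history up to time $\tau_i$, it has law $P(x,\cdot)$. Using the table as it stands when time $\tau_i$ is served, define
$$F_i(y)=\mathcal T_yw(y),\qquad f_i=P_xF_i.$$
Both are determined by the history up to $\tau_i$, and $\|f_i\|\le1$. Set $F_0=F_1$.

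The $i$-th update of $x$ uses $\Delta_i=F_i(y_i)-F_{i-1}(y_i)$. Denote its results by $Z_i,u_i,g_i,w_i$, and set $w_0=0$. For a power of two $N$, let $\varepsilon_N$ be the value of $\varepsilon(x)$ used in updates $N,\dots,2N-1$. We write $|X|_2=(\mathbb EX^2)^{1/2}$ and
$$A=\kappa_x\log(2m)\ge1.$$

### C.1 Motion of the other forecasts

Let $i\ge2$. Between the services at $\tau_{i-1}$ and $\tau_i$, the forecast $w(y)$ is updated $\xi_{i-1}(y)$ times. Each of these updates has index larger than $S_{i-2}(y)$. By Lemma 3 and the speed limit,
$$\|F_i(y)-F_{i-1}(y)\|\le\min\Big\{2,\frac{8\,\xi_{i-1}(y)}{S_{i-2}(y)+1}\Big\}.$$
With $\beta=\beta_{i-1}(y)$, the right-hand side is at most $8\min\{1,\beta/(1-\beta)\}$. Treating $\beta\le1/2$ and $\beta>1/2$ separately gives
$$\|F_i(y)-F_{i-1}(y)\|\le8\min\{2\beta,\ \beta+2\beta^2\}.\tag{3}$$

The vector $\beta_{i-1}$ is determined at time $\tau_i$. Lemma 6, (3) and Jensen's inequality therefore yield
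$$\mathbb E\,\beta_{i-1}(y_i)^2\le\frac{2\kappa_x}{(i-1)^2},\qquad \mathbb E\|f_i-f_{i-1}\|^2\le\mathbb E\|\Delta_i\|^2\lesssim\frac{\kappa_x}{i^2}.\tag{4}$$

### C.2 Estimation error

**Lemma 14.** For all $i\ge1$, $\ \mathbb E\|u_i-f_i\|^2\lesssim A/i$.

*Proof.* Let $N$ be the power of two with $N\le i<2N$. Put $G_l=lF_l-(l-1)F_{l-1}$. Then $Z_N=\sum_{l\le N}G_l(y_l)$ and $\sum_{l\le N}P_xG_l=Nf_N$. Hence
$$u_i-f_i=\frac1N\sum_{l=1}^N\big(G_l(y_l)-P_xG_l\big)+\sum_{l=N+1}^i\big(\Delta_l-(f_l-f_{l-1})\big).$$
Both sums consist of martingale differences.

Since $\|G_l(y_l)\|\le1+(l-1)\|\Delta_l\|$, (4) shows that each term of the first sum has expected squared span $O(\kappa_x)$. Each term of the second has expected squared span $O(\kappa_x/N^2)$. Lemma 8 completes the proof. $\square$

### C.3 Excess speed of the estimate

For a power of two $N$, define
$$\Omega_N=\max\Big\{0,\ \max_{N<a\le b<2N}\ \sum_{i=a}^b\Big(\|\Delta_i\|-\frac8i\Big)\Big\},\qquad\overline\Omega_N=\min\{\Omega_N,2\}.$$

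**Lemma 15.** $\ |\overline\Omega_N|_2\lesssim\sqrt{\kappa_x/N}$.

*Proof.* For $N<i<2N$, set
$$\alpha_i=\beta_{i-1}(y_i)-P_x\beta_{i-1},\qquad \zeta_i=\sum_yP(x,y)\Big(\beta_{i-1}(y)-\frac{\mathbb I\{S_{i-1}(y)>0\}}{i-1}\Big).$$
By (3),
$$\frac18\|\Delta_i\|-\frac1i\le\alpha_i+\zeta_i+\Big(\frac1{i-1}-\frac1i\Big)+2\beta_{i-1}(y_i)^2.$$

The $\alpha_i$ are martingale differences. The $\zeta_i$ are martingale differences in reverse time. Indeed, $\zeta_i$ is a function of $S_{i-2}$ and $S_{i-1}$, and by Lemma 6 it has mean zero given $S_{i-1},S_i,\dots$.

By (4) and Jensen's inequality, $\alpha_i$ and $\zeta_i$ both have second moment at most $2\kappa_x/N^2$. Let $M_\alpha$ and $M_\zeta$ be their largest absolute sums over intervals of indices. Doob's inequality gives
$$|M_\alpha|_2,\ |M_\zeta|_2\le4\sqrt{2\kappa_x/N}.$$

Finally, $Q=\sum_{N<i<2N}\beta_{i-1}(y_i)^2$ has mean at most $2\kappa_x/N$. Since $\min\{16Q,2\}\le16\sqrt Q$,
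$$\overline\Omega_N\le8\big(M_\alpha+M_\zeta+1/N+2\sqrt Q\big).$$
Taking $L^2$ norms proves the claim. $\square$

### C.4 Tracking error

**Lemma 16.** For all $i\ge1$, the error $e_i=\|w_i-f_i\|$ satisfies $\mathbb Ee_i^2\lesssim A/i$.

*Proof.* Fix a power of two $N$. Write $\varepsilon=\varepsilon_N$ and $r_i=\|g_i-w_i\|$.

*Step 1: the distance to the target.* By the definition of $\varepsilon$,
$$\|g_N-w_{N-1}\|\le\|\Pi u_N-w_{N-1}\|+\varepsilon\|\Pi u_N\|\le5\varepsilon.$$
Thus $r_N\le(5\varepsilon-8/N)_+$. For $N<i<2N$, Lemma 3 gives $\|g_i-g_{i-1}\|\le(1-\varepsilon)\|\Delta_i\|$. Hence
$$r_i\le\Big(r_{i-1}+(1-\varepsilon)\Big(\|\Delta_i\|-\frac8i\Big)-\frac{8\varepsilon}i\Big)_+.$$
Unroll this recursion back to the last index at which $r$ vanished, or to $N$ if there is none. Using also $r_i\le2$, we obtain
$$r_i\le\overline\Omega_N+\varepsilon\Big(5-8\sum_{l=N}^i\frac1l\Big)_+,\qquad N\le i<2N.$$
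Since $8\log2>5$, the last term vanishes at $i=2N-1$.

*Step 2: the distance to $f_i$.* As $\Pi f_i=f_i$, we have $\|g_i-f_i\|\le\varepsilon+\|u_i-f_i\|$. Therefore
$$e_i\le\overline\Omega_N+6\varepsilon_N+\|u_i-f_i\|,\qquad N\le i<2N,\tag{5}$$
$$e_{2N-1}\le\overline\Omega_N+\varepsilon_N+\|u_{2N-1}-f_{2N-1}\|.\tag{6}$$

*Step 3: the shrinkage parameter.* By its definition,
$$4\varepsilon_{2N}\le\|u_{2N}-f_{2N}\|+\|f_{2N}-f_{2N-1}\|+e_{2N-1}.$$
Combine this with (4), (6) and Lemmas 14 and 15. For a universal constant $C$,
$$|\varepsilon_{2N}|_2\le\tfrac14|\varepsilon_N|_2+C\sqrt{A/N}.$$
Since $\varepsilon_1\le1/2$ and $1/4<1/\sqrt2$, induction gives $|\varepsilon_N|_2\lesssim\sqrt{A/N}$. Substituting into (5) proves the lemma. $\square$

### C.5 Proof of Theorem 10

At time $t=\tau_i$, the forecast is $W_t=w_{i-1}$. Only $w(x)$ changes before the next service, and it changes by at most $8/i$ in span. Thus $\|v_{t+1}-F_i(y_i)\|\le8/i$, and
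$$\|\mathbb E_tv_{t+1}-W_t\|\le\|f_i-w_{i-1}\|+\frac8i\le e_i+\frac{16}i.$$

Now write $e_{x,i}$ for $e_i$, and let $N_x$ be the number of visits to $x$ up to time $T$. We have $\sum_x\sum_{i\le N_x}1/i\le2\sum_x\sqrt{N_x}\le2\sqrt{nT}$. Lemma 4 then gives
$$\mathfrak R_{\mathrm{PURSUIT},T}\le1+32\sqrt{nT}+\mathbb E\sum_x\sum_{i\le N_x}e_{x,i}.$$

By Lemmas 16 and 7 and the Cauchy–Schwarz inequality, the terms with $i\le T/n$ contribute
$$\lesssim\sum_x\sqrt{\kappa_x\log(2m)\,T/n}\ \lesssim\sqrt{nT\log(2m)}.$$
There are at most $T$ other terms. By the same results, they contribute at most
$$\Big(T\sum_x\sum_{T/n<i\le T}\mathbb Ee_{x,i}^2\Big)^{1/2}\lesssim\sqrt{nT\log(2m)\,(1+\log n)}.\qquad\square$$

## Appendix D. Regret Upper Bound for PLUG-IN

We prove Theorem 11. Bounding cumulative variances by telescoping squares is a standard technique for MDPs (Azar et al., 2017; Zhang et al., 2021). Here we apply it to the difference between two policies driven by the same requests.

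Rescale so that $D=1$. Write $R$ for the regret and $\iota=\log(2nT)$. The empirical model changes at most $J=n(1+\log_2T)$ times. Let $\widehat V^{(t)}$ solve (1) for $\widehat P_t$. Put $p_t=P(x_t,\cdot)$ and $\hat p_t=\widehat P_t(x_t,\cdot)$. Define
$$\Phi_t=V_t(x_t,c_{t-1})-V_t(x_t,c^\star_{t-1}),\qquad \phi_t(y)=V_{t+1}(y,c_t)-V_{t+1}(y,c_t^\star).$$
Define $\widehat\Phi_t$ and $\hat\phi_t$ in the same way from $\widehat V^{(t)}$.

All four quantities lie in $[-1,1]$. We have $\Phi_1=\widehat\Phi_1=0$ and $\phi_T=\hat\phi_T=0$. Moreover, $\Phi_{t+1}=\phi_t(x_{t+1})$, and $\widehat\Phi_{t+1}=\hat\phi_t(x_{t+1})$ unless the model changes.

**Step 1: Regret and model error.** Set
$$\eta_t=(p_t-\hat p_t)\hat\phi_t,\qquad E=\mathbb E\sum_t|\eta_t|+2J.$$
The choice $c_t^\star$ is greedy for $V$, and $c_t$ is greedy for $\widehat V^{(t)}$. Hence there are $b_t,\hat b_t\ge0$ such that
$$\Phi_t-p_t\phi_t=a_t-a_t^\star-b_t,\qquad \widehat\Phi_t-p_t\hat\phi_t=a_t-a_t^\star+\hat b_t-\eta_t.\tag{7}$$
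Sum over $t$ and take expectations. The first left-hand side telescopes to $0$, and the second to at most $2J$. Thus
$$\mathbb E\sum_tb_t=R,\qquad R+\mathbb E\sum_t\hat b_t\le E.\tag{8}$$

**Step 2: Cumulative variances.** Let numbers $X_t$ and functions $\chi_t$ be determined at time $t$ and bounded by $B$ in absolute value. Suppose that $\chi_T=0$, and that $X_{t+1}=\chi_t(x_{t+1})$ for all but at most $J'$ times. Write
$$\mathbb V_{p_t}(\chi_t)=\big(p_t\chi_t^2-X_t^2\big)+\big(X_t^2-(p_t\chi_t)^2\big).$$
Telescoping the first term in expectation gives
$$\mathbb E\sum_t\mathbb V_{p_t}(\chi_t)\le B^2J'+2B\,\mathbb E\sum_t|X_t-p_t\chi_t|.$$

Apply this first to $(\Phi_t,\phi_t)$, with $B=1$ and $J'=0$. Apply it next to $\widehat\Phi_t-\Phi_t$ and $\psi_t=\hat\phi_t-\phi_t$, with $B=2$ and $J'=J$. By (7) and (8),
$$\mathbb E\sum_t\mathbb V_{p_t}(\phi_t)\le2\,\mathbb E\sum_t(a_t+a_t^\star+b_t)\le4\,\mathrm{OPT}_T+4E,\tag{9}$$
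$$\mathbb E\sum_t\mathbb V_{p_t}(\psi_t)\le4J+4\,\mathbb E\sum_t\big(|\eta_t|+b_t+\hat b_t\big)\le8E.\tag{10}$$

**Step 3: Concentration.** Generate the chain from an i.i.d. list of successors for each request. Let $\hat p_{x,\nu}$ be the empirical law of the first $\nu$ successors of $x$.

There are at most $(\nu+1)^{s_x-1}$ possible empirical laws, and each such law $Q$ has probability at most $e^{-\nu\,\mathrm{KL}(Q,P(x,\cdot))}$. The divergence is zero when $s_x=1$. Hence, with probability at least $1-1/T$,
$$\mathrm{KL}\big(\hat p_{x,\nu},P(x,\cdot)\big)\lesssim\frac{(s_x-1)\,\iota}\nu\qquad\text{for all }x\text{ and all }\nu\le T.\tag{11}$$

There are at most $m^2T$ deterministic functions of the form $\phi=V_{t+1}(\cdot,c)-V_{t+1}(\cdot,c')$. By Bernstein's inequality, with probability at least $1-1/T$, all of them satisfy
$$|\hat p_{x,\nu}\phi-P_x\phi|\lesssim\sqrt{\frac{\mathbb V_{P(x,\cdot)}(\phi)\,\iota\log_2m}\nu}+\frac{\iota\log_2m}\nu\qquad\text{for all }x\text{ and all }\nu\le T.\tag{12}$$

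Suppose that both events hold and that $\nu_t:=\nu_t(x_t)\ge1$. For $\psi_t$, use Lemma 9 with (11). For $\phi_t$, use the same bound if $s_{x_t}-1\le\log_2m$, and (12) otherwise. This gives
$$|\eta_t|\lesssim\sqrt{\frac{\mathbb V_{p_t}(\phi_t)\,h_{x_t}\iota}{\nu_t}}+\sqrt{\frac{\mathbb V_{p_t}(\psi_t)\,s_{x_t}\iota}{\nu_t}}+\frac{s_{x_t}\iota}{\nu_t}.\tag{13}$$
Since $|\eta_t|\le2$, the failure events and the steps with $\nu_t=0$ add at most $2n+4$ to $E$.

**Step 4: Solving for $E$.** For each $x$ and each power of two $\nu$, at most $\nu$ times satisfy $x_t=x$ and $\nu_t=\nu$. Summing over the times with $\nu_t\ge1$ therefore gives
$$\sum_t\frac{h_{x_t}}{\nu_t}\lesssim H\iota,\qquad \sum_t\frac{s_{x_t}}{\nu_t}\lesssim\Gamma\iota.$$
Sum (13), apply the Cauchy–Schwarz inequality, and use (9), (10) and $n\le\Gamma$:
$$E\lesssim\iota\sqrt{H(\mathrm{OPT}_T+E)}+\iota\sqrt{\Gamma E}+\Gamma\iota^2.$$
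Since $E$ is finite and $H\le\Gamma$, it follows that $E\lesssim\iota\sqrt{H\,\mathrm{OPT}_T}+\Gamma\iota^2$. By (8), $R\le E$, and undoing the rescaling proves the theorem. $\square$

## Appendix E. Background Material on Task Systems

### E.1 Proof of Lemma 3

By the triangle inequality, $\mathcal T_xw$ is $1$-Lipschitz for $d$, so its span is at most $D$. The claims about the range and the fixed points of $\Pi$ are immediate from its definition.

Both maps are monotone and commute with adding a constant. Hence, if all coordinates of $w-w'$ lie in an interval, so do all coordinates of the difference of the images. This proves nonexpansiveness. $\square$

### E.2 Proof of Lemma 4

By the definition of $v_t$,
$$a_t=v_t(c_{t-1})-W_t(c_t),\qquad a_t^\star\ge v_t(c_{t-1}^\star)-W_t(c_t^\star).$$
Subtract, sum over $t$, and use $c_0=c_0^\star$ and $\|v_{T+1}\|\le D$:
$$\sum_{t=1}^T(a_t-a_t^\star)\le D+\sum_{t=1}^T\Big[(v_{t+1}-W_t)(c_t)-(v_{t+1}-W_t)(c_t^\star)\Big].$$
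Both $c_t$ and $c_t^\star$ are determined by $x_1,\dots,x_t$. The conditional expectation of the $t$-th term is therefore at most $\|\mathbb E_tv_{t+1}-W_t\|$. $\square$
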